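# On the Optimal Sum Rate of Large Multi-Carrier MIMO Ad Hoc Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Hou, Shi, and Sherali gave dual algorithms for maximizing the ergodic sum rate of a multi-carrier MIMO ad hoc network that treats interference as noise. We ask what the optimal value of their problem is in a large network, and how many links an optimal solution places on a subcarrier. We consider $K$ equally weighted links with $N$ antennas per node, i.i.d. Rayleigh fading, full channel knowledge, average power constraints, and a common SNR and INR with ratio $\theta=\mathrm{SNR}/\mathrm{INR}$. When $K\to\infty$ with the other parameters fixed, we show that the optimum is
$$(\max\{2N,\;N-1+\theta\}+o(1))\ln K\quad\text{nats/s/Hz}.$$
For $N\ge2$, the optimal schedule changes form at $\theta=N+1$. Below this threshold, exactly $2N$ links carry all but a vanishing fraction of the rate of a typical subcarrier. Above it, the number of active links diverges. We also determine the leading constant when the aggregate INR per subcarrier grows as $K^{\beta}$ with $\beta>0$, provided that $\theta\ge2$ or $\beta\ge1/N$. The upper bound allows arbitrary covariance matrices and any number of active links.

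**Keywords:** Ad Hoc Networks, MIMO, Multi-Carrier Systems, Scaling Laws

## 1. INTRODUCTION

The throughput of a multi-carrier MIMO (MC-MIMO) ad hoc network depends on which links share each subcarrier and on how they shape their signals. Liu *et al.* [7] combined these decisions into one maximum weighted sum rate (MWSR) problem. They studied the concavity of its optimal value as a function of the power budgets, called the perturbation function, and designed algorithms in the dual domain. That analysis does not say how large the value is or what the optimal schedules look like.

One feature of their model makes these questions interesting. The power of a link is constrained only after summing over subcarriers and averaging over fading. A link that is scheduled a fraction $1/K$ of the time may therefore use $K$ times its average power. Adding links thus gives the scheduler more candidates and also more power per transmission.

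There are two opposite ways to use these resources. The scheduler can look for a small *aligned group* of links whose cross channels happen to permit almost perfect interference alignment. It can also activate a large *crowd* of links with unusually strong direct channels, each at a low rate. Showing that no other schedule does better involves three difficulties:

- **Approximate Alignment:** Dimension counting limits exact alignment to $2N-1$ streams [2, 10]. It does not cover approximate alignment among links selected from a large population.
- **Multiple Power Levels:** The eigenvalues of the covariance matrices may range over many orders of magnitude.
- **Mixed Schedules:** A few high-rate links may coexist with unboundedly many low-rate links, and both can contribute at order $\ln K$.

### 1.1 Summary of Main Results

We use the equal-weight, homogeneous Rayleigh model of Section 2, with $M$ subcarriers, INR $\rho$, and SNR $\theta\rho$. Let $N$ and $\theta$ be fixed, and let $\rho K/M=K^{\beta+o(1)}$ with $0<\beta<\infty$. Put $j=\lfloor1/\beta\rfloor$ and
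$$D(\beta)=\max\Big\{(2N-1+j)\beta,\ \frac{2N+j}{N+j}\big((N-1)\beta+1\big)\Big\},\tag{1}$$
$$F(\beta,\theta)=\max\{D(\beta),\ (N-1)\beta+\theta\}.\tag{2}$$

- If $\theta\ge2$ or $\beta\ge1/N$, the optimal value is $(F(\beta,\theta)+o(1))\ln K$. Fixed $M$ and $\rho$ give $\beta=1$ and the constant $\max\{2N,N-1+\theta\}$, for every $\theta>0$.
- For $\beta=1$ and $N\ge2$, every asymptotically optimal policy relies on exactly $2N$ links on a typical subcarrier if $\theta<N+1$. It activates at least $\sqrt{\ln K}$ links if $\theta>N+1$.
- For $\theta<2$ and $\beta<1/N$, we obtain only the bounds $F(\beta,\theta)$ and $F(\beta,2)$, which need not agree. The threshold $2$ is sharp: for each $1\le\theta<2$, the optimum strictly exceeds (2) when $\beta$ is small.

### 1.2 Paper Organization

Section 2 describes the model. Section 3 analyzes the two scheduling schemes, and Section 4 proves the upper bound on one subcarrier. Section 5 derives the value and structure of the MWSR optimum. Related work is discussed in Section 6, and Section 7 concludes.

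## 2. NETWORK MODEL AND PROBLEM FORMULATION

We write $L=\ln K$ and $x_+=\max\{x,0\}$. An event holds *w.h.p.* if its probability tends to one as $K\to\infty$. Implied constants may depend on $N$, $\theta$, and $\beta$, and $K$ is always taken sufficiently large.

Let $\mathbf H_{ik}^{(m)}\in\mathbb C^{N\times N}$ be the channel from transmitter $i$ to receiver $k$ on subcarrier $m$. On each subcarrier, the entries of all $K^2$ matrices are i.i.d. $\mathcal{CN}(0,1)$. The dependence between subcarriers is arbitrary. In the notation of [7], we take $w_k=1$, $\rho_{kk}=\theta\rho$, and $\rho_{ik}=\rho$ for $i\ne k$.

Let $\mathbf Q_k^{(m)}\succeq0$ be the transmit covariance matrices. On a given subcarrier, we drop the superscript and put $\mathbf X_k=\rho\mathbf Q_k$. The rate of link $k$ is
$$C_k=\ln\big|\mathbf I+\theta\mathbf H_{kk}\mathbf X_k\mathbf H_{kk}^\dagger\mathbf R_k^{-1}\big|,\qquad \mathbf R_k=\mathbf I+\sum_{i\ne k}\mathbf H_{ik}\mathbf X_i\mathbf H_{ik}^\dagger .$$

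As in the dual decomposition of [7], a *policy* chooses the covariance matrices as functions of the current channels. The optimal value of MWSR, in nats/s/Hz, is
$$V_K=\sup\Big\{\frac1M\sum_{m,k}\mathbb E\,C_k^{(m)}\ :\ \mathbb E\sum_m\mathrm{Tr}\,\mathbf Q_k^{(m)}\le1\ \ \forall k\Big\}.$$
Raising every budget to $1+y$ is the same as multiplying $\rho$ by $1+y$. Varying $\rho$ therefore traces the perturbation function of [7] along the diagonal.

We put $P=\rho K/M$ and assume that $\ln P/L\to\beta\in(0,\infty)$. Most of our work concerns the single-subcarrier optimum
$$Z_K(P)=\max\Big\{\sum_kC_k\ :\ \mathbf X_k\succeq0,\ \sum_k\mathrm{Tr}\,\mathbf X_k\le P\Big\},$$
which is a random variable.

We will use the following form of (1), in which division by zero gives $+\infty$:
$$D(\beta)=\max_{n\ge1}\ \min\Big\{n\beta,\ \frac{n((N-1)\beta+1)}{(n-N)_+}\Big\}.\tag{3}$$
The two forms agree because the first entry of the minimum increases with $n$, the second is non-increasing, and the first is at most the second exactly when $(n-2N+1)\beta\le1$. In particular, $D$ is continuous.

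## 3. TWO SCHEDULING SCHEMES

In this section, we attain both terms of (2) on one subcarrier. Section 3.1 treats the aligned group, and Section 3.2 treats the crowd.

### 3.1 An Aligned Group

We schedule $n$ links with one beam each. At $n-1$ receivers, the interference is reduced to the noise level. At the last receiver, it is reduced by a factor $P^{\kappa}$.

**LEMMA 1.** *Fix $n\ge2N-1$ and $\kappa\in(0,1]$, with $\kappa=1$ if $n=2N-1$. Suppose that*
$$(n-2N)\beta<1,\qquad\big[(n-1+\kappa)(n-N)-n(N-1)\big]\beta<n.\tag{4}$$
*Then w.h.p. some $n$ links achieve a sum rate of $(n-1+\kappa)\ln P-o(L)$ with total power $P$.*

PROOF. Form $n$ disjoint groups of $\lfloor K/n\rfloor$ links, and consider tuples $\mathbf k=(k_1,\dots,k_n)$ with one link from each group. Put $\delta_a=1/P$ for $a<n$ and $\delta_n=P^{-\kappa}$. Let $\phi(\mathbf k)$ be the uniform probability measure of the set of unit vectors $(\mathbf u_a,\mathbf v_a)_{a\le n}$ satisfying
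$$|\mathbf u_a^\dagger\mathbf H_{k_bk_a}\mathbf v_b|^2<\delta_a\qquad\forall a\ne b.\tag{5}$$
Then $\mathbb E\phi=\prod_a(1-e^{-\delta_a})^{n-1}$. We apply the second moment method to $\sum_{\mathbf k}\phi(\mathbf k)$.

Suppose that $\mathbf k$ and $\mathbf k'$ agree exactly on a set $J$ of $m$ positions. For independent uniform choices of their vectors, put $\eta_a=1-|\mathbf u_a^\dagger\mathbf u_a'|^2$ and $\xi_b=1-|\mathbf v_b^\dagger\mathbf v_b'|^2$. These variables are independent, and each is at most $x\in(0,1]$ with probability $x^{N-1}$.

Only pairs $a,b\in J$ involve a shared matrix. For such a pair, the conditional variance of one Gaussian in (5), given the other, is $1-(1-\eta_a)(1-\xi_b)\ge\max\{\eta_a,\xi_b\}$. Both constraints thus hold with probability at most $\delta_a^2/\max\{\delta_a,\eta_a,\xi_b\}$. With $e_a=-\ln\max\{\delta_a,\eta_a\}$ and $f_b=-\ln\max\{1/P,\xi_b\}$, we obtain
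$$\frac{\mathbb E[\phi(\mathbf k)\phi(\mathbf k')]}{(\mathbb E\phi)^2}\le O(1)\,\mathbb E\exp\sum_{a\ne b\in J}\min\{e_a,f_b\}\le L^{O(1)}e^{\Delta_J}.$$
The last step splits the range of each variable into unit intervals, and
$$\Delta_J=\max\Big\{\sum_{a\ne b\in J}\min\{e_a,f_b\}-(N-1)\sum_{a\in J}(e_a+f_a)\Big\},$$
where $0\le e_a\le\ln(1/\delta_a)$ and $0\le f_b\le\ln P$.

The expression in braces is the integral over $z\in(0,\ln P)$ of
$$\Phi=\sum_{b\in G}\big(|E\setminus\{b\}|-(N-1)\big)-(N-1)|E|,$$
with $E=\{a\in J:e_a>z\}$ and $G=\{b\in J:f_b>z\}$. If $|E|<N$, then $\Phi\le0$. Otherwise $\Phi$ is largest when $G=J$, so
$$\Phi\le|E|(m-N)-m(N-1).$$

For $m<n$, this gives $\Delta_J\le m(n-2N)_+\ln P$. For $m=n$, we have $|E|\le n-1$ when $z>\kappa\ln P$. The bound on $\Phi$ is nonnegative at $|E|=n$, and also at $|E|=n-1$ if $n\ge2N$. Hence
$$\Delta_J\le[(n-1+\kappa)(n-N)-n(N-1)]\ln P.$$
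By (4), there is $c>0$ such that $\Delta_J\le(m-c)L$ for every nonempty $J$.

The fraction of pairs of tuples with overlap $J$ is $O(K^{-m})$. The variance of $\sum\phi$ is therefore negligible compared with its squared mean, and (5) has a solution w.h.p.

Select a solution using only the cross channels, and set $\mathbf X_{k_a}=(P/n)\mathbf v_a\mathbf v_a^\dagger$. The direct coefficients $\mathbf u_a^\dagger\mathbf H_{k_ak_a}\mathbf v_a$ are still $\mathcal{CN}(0,1)$. The interference behind the filter $\mathbf u_a$ is at most $P\delta_a$, which gives the stated rate. □

Lemma 1 attains $D(\beta)$. First suppose that $1/\beta$ is not an integer, so that $j\beta<1<(j+1)\beta$. The choice $n=2N-1+j$, $\kappa=1$ gives the first entry of (1). If the second entry is larger, it lies between $(n-1)\beta$ and $n\beta$ for $n=2N+j$, and (4) allows $(n-1+\kappa)\beta$ to approach it. If $1/\beta$ is an integer, we use a slightly smaller power exponent and the continuity of $D$.

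### 3.2 A Crowd

A crowd needs only one spatial dimension, which leaves $N-1$ dimensions for a high-rate link.

**LEMMA 2.** *W.h.p., $Z_K(P)\ge(N-1)\ln P+(\theta-o(1))L$. If $\theta<2$, the coefficient $\theta$ can be replaced by $\theta+\delta(\theta)$, where $\delta(\theta)>0$ depends only on $\theta$.*

PROOF. Let $\boldsymbol\Pi$ project onto the first $N-1$ coordinates, and set $\mathbf X_1=P\boldsymbol\Pi/(2N)$. For $k\ge2$, choose unit transmit and receive vectors with $\boldsymbol\Pi\mathbf H_{k1}\mathbf v_k=\mathbf 0$ and $\mathbf u_k^\dagger\mathbf H_{1k}\boldsymbol\Pi=\mathbf 0$, using only these two matrices.

Link 1 has no interference on its first $N-1$ antennas, so it obtains $(N-1)\ln P-o(L)$ w.h.p. The other links do not hear link 1. They form a single-antenna network with i.i.d. unit exponential gains, to which we give total power $P/2$.

Divide this power equally among the $n=\lceil L^2\rceil$ links with the largest direct gains, following the threshold scheme of [4]. W.h.p., these gains exceed $L-3\ln L$, and the cross gains among the selected links average $1+o(1)$. The rate is convex in the interference, so their sum rate is at least
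$$n\ln\big(1+(\theta-o(1))L/n\big)=(\theta-o(1))L.$$

For $\theta<2$, we use two tiers. Fix $0<h<1-\theta/2$ and a large constant $x$, and put
$$\eta=h/x,\qquad I=-\eta-\ln(1-\eta),\qquad\zeta=1-2xI-x^{-2}.$$
Tier 1 consists of the $\lceil xL\rceil$ links with the largest direct gains in one half of the network. A link in the other half is *eligible* if its direct gain is at least $\zeta L$, and its mean gains to and from Tier 1 are both at most $1-\eta$.

Given Tier 1, links are eligible independently. By Cramér's theorem, each is eligible with probability $K^{-1+x^{-2}+o(1)}$. W.h.p., we can thus take $\lceil L^2\rceil$ eligible links as Tier 2.

Give the tiers fractions $h$ and $1-h$ of the power, divided equally within each tier. The selection did not use the cross gains inside a tier. In units of $P/2$, the mean interference plus noise is therefore w.h.p. at most $1-(1-h)\eta+o(1)$ in Tier 1 and $1-h\eta+o(1)$ in Tier 2. By convexity, the sum rate divided by $L$ is, up to $o(1)$, at least
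$$x\ln\Big(1+\frac{\theta h}{x(1-(1-h)\eta)}\Big)+\frac{\theta(1-h)\zeta}{1-h\eta}
=\theta+\frac{\theta h^2}{x}\Big(1-h-\frac\theta2\Big)+O(x^{-2}).$$
This exceeds $\theta$ for large $x$. □

## 4. AN UPPER BOUND FOR ALL SCHEDULES

Section 4.1 reduces links to scalar streams and outlines the argument. Section 4.2 contains its only probabilistic step. Sections 4.3 and 4.4 apply that step to schedules with many and few streams. Since rates increase with $\theta$, we replace $\theta$ by $\max\{\theta,2\}$ until the statement of Theorem 1.

### 4.1 Main Idea

Consider any covariance matrices with total trace at most $P$. A *stream* is a pair $a=(k,i)$ with $1\le i\le N$. We write $k(a)=k$, and $a\nsim b$ if $k(a)\ne k(b)$. Sums over $a\nsim b$ run over ordered pairs.

Let $(p_a,\mathbf v_a)$ be the orthonormal eigenpairs of $\mathbf X_k$, with $p_a$ non-increasing in $i$. Let $(q_a,\mathbf u_a)$ be those of $\mathbf R_k$, with $q_a$ non-decreasing in $i$. Then
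$$q_a=1+\sum_{b:\,b\nsim a}p_bg_{ab},\qquad g_{ab}=|\mathbf u_a^\dagger\mathbf H_{k(b)k(a)}\mathbf v_b|^2.\tag{6}$$
Define
$$\gamma_a=\gamma_k=\max\{1,\|\mathbf H_{kk}\|_F^2\},\qquad x_a=\theta\gamma_ap_a/q_a,\qquad r_a=\ln(1+x_a).$$

Fiedler's inequality [5] states that $|\mathbf R+\mathbf S|\le\prod_i(q_i+s_i)$ for positive semidefinite matrices whose eigenvalues $q_i$ and $s_i$ are listed in opposite orders. The $i$th largest eigenvalue of $\mathbf H_{kk}\mathbf X_k\mathbf H_{kk}^\dagger$ is at most $\gamma_kp_{(k,i)}$. Hence
$$C_k\le\sum_ir_{(k,i)}.\tag{7}$$

A large sum rate requires unusually large direct gains or unusually small cross gains. How unusual these can be is limited by the number of choices available: $K$ for each link, and a polynomial in the required precision for each beam. We express this limit as an inequality for every set of streams. Averaging it over nested sets then handles streams with very different rates.

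### 4.2 A Uniform Inequality

A *configuration* consists of:

- a nonempty set $S$ of streams;
- unit vectors $\mathbf u_a$ and $\mathbf v_a$ for $a\in S$, each family being orthonormal within every link;
- numbers $y_a,z_a,\sigma_a\in[K^{-\beta-2},K^{\beta+2}]$ and *caps* $A_a,B_a\in[1,K^{\beta+2}]$.

Define $g_{ab}$ as in (6), and put
$$\lambda^\circ_{ab}=y_az_b\max\{1,\sigma_a/\sigma_b\},\qquad\lambda_{ab}=\min\{\lambda^\circ_{ab},A_b,B_a\}.$$
Let $i_a$ be the position of $a$ among the streams of $S$ in its link, in order of non-increasing $A$. Define $j_a$ in the same way from $B$. Ties may be broken arbitrarily.

**LEMMA 3.** *There is a constant $C$ for which the following holds w.h.p. Every channel matrix satisfies $\|\mathbf H_{ik}\|_F^2\le3L$, and every configuration whose streams occupy $s$ links satisfies*
$$\begin{aligned}\sum_{k\in k(S)}\gamma_k&+\sum_{a\nsim b}\Big[\Big(1-\frac CL\Big)\ln(1+\lambda_{ab})-\lambda_{ab}g_{ab}\Big]\\&\le sL+\sum_{a\in S}\big[(N-i_a)\ln A_a+(N-j_a)\ln B_a\big]+C|S|\ln L.\end{aligned}\tag{8}$$

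PROOF. The norm bound follows from the gamma tail and a union bound over $K^2$ matrices. For (8), put $\epsilon=1/L$. We first replace the configuration by one from a finite list.

Round the five parameters of each stream down to integer powers of $1+\epsilon$. Each has $O(L^2)$ possible values. Let $\hat\lambda_{ab}$ be $(1+\epsilon)^{-4}$ times the value of $\lambda_{ab}$ computed from the rounded parameters. Then
$$(1+\epsilon)^{-7}\lambda_{ab}\le\hat\lambda_{ab}\le(1+\epsilon)^{-3}\lambda_{ab}.$$

Unit vectors in $\mathbb C^d$, taken up to phase, have a $\delta$-net of size $O(\delta^{-2(d-1)})$. In each link, approximate the $\mathbf v_a$ in the order given by $i_a$, choosing each $\hat{\mathbf v}_a$ from a net in the orthogonal complement of the previous choices. Earlier vectors are approximated at least as finely, so this restriction increases the errors by only a constant factor.

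We can therefore achieve squared error at most $\epsilon^3/A_a$, up to phase, with $L^{O(1)}\hat A_a^{N-i_a}$ choices for $\hat{\mathbf v}_a$. Here $\hat A_a$ is the rounded cap. Approximate the $\mathbf u_a$ in the same way using $B_a$. The nets do not depend on the channels.

On the event of the norm bound, the resulting gains satisfy
$$\hat g_{ab}\le(1+\epsilon)g_{ab}+24\epsilon/\min\{A_b,B_a\}.$$
Moreover, $\lambda_{ab}/\min\{A_b,B_a\}\le\min\{1,\lambda_{ab}\}\le2\ln(1+\lambda_{ab})$. It follows that
$$\ln(1+\hat\lambda_{ab})-\hat\lambda_{ab}\hat g_{ab}\ge(1-55\epsilon)\ln(1+\lambda_{ab})-(1-\epsilon)\lambda_{ab}g_{ab}.$$
For $C\ge55$, the left side of (8) is thus at most $U/(1-\epsilon)$, where
$$U=(1-\epsilon)\sum_{k\in k(S)}\gamma_k+\sum_{a\nsim b}\big[\ln(1+\hat\lambda_{ab})-\hat\lambda_{ab}\hat g_{ab}\big].$$

Fix a discretized configuration. By orthonormality, the $\hat g_{ab}$ are independent unit exponentials, and they are independent of the direct channels. The exponential of each bracket has mean one, so $\mathbb Ee^U\le(e+L^{N^2})^s$.

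There are at most $K^sL^{O(s)}$ choices of a set on $s$ links, its rounded parameters, and its orderings. For each choice, Markov's inequality and a union bound over the vectors show that
$$U\le sL+\sum_a\big[(N-i_a)\ln\hat A_a+(N-j_a)\ln\hat B_a\big]+C_1|S|\ln L$$
for all vectors in the nets, except with probability $K^{-s}L^{O(s)-C_1s}$. For a large constant $C_1$, the total failure probability is at most $\sum_{s\ge1}L^{-s}\to0$. The last bound on $U$ is $O(|S|L)$, so division by $1-\epsilon$ adds only $O(|S|)$. □

From now on we work on the event of Lemma 3, and all estimates are uniform over the covariance matrices. We have $1\le q_a\le4LP$. We discard the streams with $r_a<1/K$, whose values $r_a$ sum to at most $N$. The remaining streams satisfy $p_a\ge1/(3\theta LK)$, so all parameters chosen below lie in the permitted ranges.

Put $\tau=\sqrt L$. A remaining stream is *light* if $r_a\le\tau$ and *heavy* otherwise. Let $R_{\rm lt}$ and $R_{\rm hv}$ be the sums of $r_a$ over the two classes.

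### 4.3 Schedules with Many Streams

We first derive a weighted form of (8). A single stream with $A_a=B_a=1$ gives $\gamma_k\le L+C\ln L$. Add this bound to (8) once for each stream beyond the first in its link. The first sum becomes $\sum_{a\in S}\gamma_a$, and the right side is at most $\sum_{a\in S}[L+(N-1)\ln(A_aB_a)+2C\ln L]$.

Now take a set of remaining streams with weights $\sigma_a\le1$, and choose $y_a=\gamma_a/q_a$ and $z_a=p_a$. Apply the inequality to $S=\{a:\sigma_a>\omega\}$ and integrate over $\omega\in(0,1)$. A pair receives weight $\min\{\sigma_a,\sigma_b\}$, and (6) gives
$$\sum_{b:\,b\nsim a}\min\{\sigma_a,\sigma_b\}\lambda_{ab}g_{ab}\le\frac{\sigma_a\gamma_a}{q_a}\sum_{b:\,b\nsim a}p_bg_{ab}\le\sigma_a\gamma_a.$$
The direct-gain terms therefore absorb the cross-gain terms, leaving
$$(1-o(1))\sum_{a\nsim b}\min\{\sigma_a,\sigma_b\}\ln(1+\lambda_{ab})\le\sum_a\sigma_a\big[L+(N-1)\ln(A_aB_a)+o(L)\big].\tag{9}$$

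The power levels disappear when we combine the two orders of a pair. If $\sigma_a\le\sigma_b$, then $(1+s)(1+s')\ge(1+\sqrt{ss'})^2$ gives
$$\ln(1+\lambda^\circ_{ab})+\ln(1+\lambda^\circ_{ba})\ge\Lambda_{ab}\triangleq2\ln\Big(1+\frac1\theta\sqrt{x_ax_b\sigma_b/\sigma_a}\Big).\tag{10}$$

We also need the following inequality for $x>0$, $r=\ln(1+x)$, and $\theta\ge2$:
$$\ln\big(1+\sqrt{rx}/\theta\big)\ge r/\theta.\tag{11}$$
To prove it, put $z=\sqrt{1+x}$. The bound $\ln z\ge2(z-1)/(z+1)$ yields $rx\ge4(z-1)^2$, which is (11) for $\theta=2$. Concavity of the logarithm extends it to $\theta>2$.

**LEMMA 4.** $R_{\rm lt}\le\theta L+o(L)$.

PROOF. Apply (9) to the light streams with $\sigma_a=r_a/\tau$ and $A_a=B_a=e^\tau$. For $r_a\le r_b$, we claim that
$$\ln(1+\lambda_{ab})+\ln(1+\lambda_{ba})\ge2r_b/\theta.$$
If a cap is attained, the left side is at least $\tau\ge r_b$. Otherwise the claim follows from (10), $x_a\ge r_a$, and (11).

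The sum on the left of (9) is thus at least
$$\frac1{\theta\tau}\sum_{a\nsim b}r_ar_b\ge\frac{R_{\rm lt}(R_{\rm lt}-N\tau)}{\theta\tau}.$$
The right side of (9) is $(R_{\rm lt}/\tau)(L+o(L))$, and the lemma follows. □

The next lemma shows that heavy and light streams compete with each other. Put $t=2\theta^2$, and define the effective number of streams as $W=\sum_a\min\{1,r_a/t\}$.

**LEMMA 5.** *If $W\ge L^{1/4}$, then $R_{\rm hv}+R_{\rm lt}/\theta\le L+(N-1)\ln P+o(L)$.*

PROOF. Apply (9) to all remaining streams with
$$\sigma_a=\min\{1,r_a/t\},\qquad A_a=3tL(1+x_a)q_a,\qquad B_a=15\theta tL^2P/q_a.$$
Since $p_b\le x_bq_b$ and $r_b\ge x_b/(1+x_b)$, we have $p_b/\sigma_b\le t(1+x_b)q_b$. Thus $\lambda^\circ_{ab}\le3Lp_b/(\sigma_bq_a)\le A_b/q_a$. Also, $(1+x_b)q_b=q_b+\theta\gamma_bp_b\le5\theta LP$, so $A_b/q_a\le B_a$. Hence $\lambda_{ab}=\lambda^\circ_{ab}$, and
$$\ln(A_aB_a)=\ln P+r_a+O(\ln L).$$

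Let $\psi_a=r_a/\theta$ for light streams and $\psi_a=r_a-t$ for heavy streams. We always have $r_a\le\theta\psi_a$. If $r_a>t$, we also have $\psi_a\le r_a-t/2$ and $x_a\ge e^{r_a}/2$. For $r_a\le r_b$, we claim that
$$\Lambda_{ab}\ge\psi_b+(\sigma_b/\sigma_a)\psi_a.$$
There are three cases.

- If $r_b\le t$, the right side is $2r_b/\theta$, and (11) applies as in Lemma 4.
- If $r_a\le t<r_b$, then $\Lambda_{ab}\ge\ln(tx_b/\theta^2)\ge r_b$. The right side is $\psi_b+t/\theta\le r_b$.
- If $t<r_a$, then $\sigma_a=\sigma_b=1$ and $\Lambda_{ab}\ge r_a+r_b-\ln(4\theta^2)\ge r_a+r_b-t\ge\psi_a+\psi_b$.

With $\Psi=\sum_a\psi_a$, the sum on the left of (9) is therefore at least $\sum_{a\nsim b}\sigma_a\psi_b\ge(W-N)\Psi$. We obtain
$$(1-o(1))(W-N)\Psi\le W\big[L+(N-1)\ln P+o(L)\big]+(N-1)\theta\Psi.$$
Divide by $W\ge L^{1/4}$ and use $\Psi\ge(1-t/\tau)R_{\rm hv}+R_{\rm lt}/\theta$. □

### 4.4 Schedules with Few Streams

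When there are few streams, the exact exponents $N-i_a$ and $N-j_a$ in (8) matter.

**LEMMA 6.** *Suppose that $W<L^{1/4}$, and that there are $n$ heavy streams on $s$ links. Then $R_{\rm lt}=o(L)$ and*
$$R_{\rm hv}\le\min\Big\{n\ln P,\ \frac{n(N-1)\ln P+sL}{(n-N)_+}\Big\}+o(L).$$

PROOF. We have $R_{\rm lt}\le\tau W=o(L)$ and $n<L^{1/4}$. Assume that $n\ge1$. A heavy stream has $p_a/q_a\ge(e^\tau-1)/(3\theta L)\ge1$. Thus $\ell_a=\ln(p_a/q_a)$ lies in $[0,\ln P]$, and $r_a\le\ell_a+O(\ln L)$. This proves the first bound.

Apply (8) to the heavy streams with
$$y_a=1/q_a,\qquad z_a=A_a=p_a,\qquad B_a=P/q_a,\qquad\sigma_a=1.$$
Then $\lambda_{ab}=p_b/q_a$, and $\sum_b\lambda_{ab}g_{ab}\le1$ by (6). The heavy streams of a link are its first streams, and both caps are non-increasing along them. We may therefore take $i_a=j_a=i$ for $a=(k,i)$.

Let $d_a$ be the number of heavy streams in the link of $a$. Since
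$$\sum_{a\nsim b}\ln(1+\lambda_{ab})\ge\sum_{a\nsim b}(\ln p_b-\ln q_a)=\sum_a(n-d_a)\ell_a,$$
and the right side of (8) is $O(nL)$, we get
$$\sum_a(n-d_a)\ell_a\le sL+\sum_a(N-i_a)(\ln P+\ell_a)+O(n\ln L).$$
Rearranging and using $(d_a-i_a)\ell_a\le(d_a-i_a)\ln P$ yields
$$(n-N)\sum_a\ell_a\le sL+\ln P\sum_a(N+d_a-2i_a)+O(n\ln L).$$
A link with $d$ heavy streams contributes $\sum_{i=1}^d(N+d-2i)=d(N-1)$ to the last sum. That sum is thus $n(N-1)$, which proves the second bound. □

Returning to arbitrary $\theta>0$, we have the following theorem.

**THEOREM 1.** *Fix $N\ge1$ and $\theta,\beta>0$, and let $P=K^{\beta+o(1)}$. Then w.h.p.*
$$F(\beta,\theta)-o(1)\le Z_K(P)/L\le F(\beta,\max\{\theta,2\})+o(1).$$
*If at most a fixed number $n_0$ of links may be active, the optimum is w.h.p. at most $(D(\beta)+o(1))L$. This is attained when $n_0\ge2N+\lfloor1/\beta\rfloor$.*

PROOF. Section 3 gives the lower bounds. For the upper bounds, assume again that $\theta\ge2$. By (7), the sum rate is at most $R_{\rm hv}+R_{\rm lt}+N$.

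If $W<L^{1/4}$, then Lemma 6, $s\le n$, and (3) bound it by $(D(\beta)+o(1))L$. This case always applies when boundedly many links are active. If $W\ge L^{1/4}$, Lemmas 4 and 5 give
$$R_{\rm hv}+R_{\rm lt}=\Big(R_{\rm hv}+\frac{R_{\rm lt}}\theta\Big)+\Big(1-\frac1\theta\Big)R_{\rm lt}\le(N-1)\ln P+\theta L+o(L).\qquad\square$$

## 5. THE OPTIMAL SOLUTION TO MWSR

We now restore the average power constraints. Section 5.1 gives the optimal value, Section 5.2 describes optimal schedules, and Section 5.3 gives examples.

### 5.1 Optimal Value

**THEOREM 2.** *In the model of Section 2, fix $N\ge1$ and $\theta,\beta>0$, and let $\rho K/M=K^{\beta+o(1)}$. Then*
$$F(\beta,\theta)\le\liminf\frac{V_K}{\ln K}\le\limsup\frac{V_K}{\ln K}\le F(\beta,\max\{\theta,2\}).$$
*The two ends agree if $\theta\ge2$ or $\beta\ge1/N$. For each $\theta\in[1,2)$, the first inequality is strict when $\beta$ is sufficiently small.*

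PROOF. On each subcarrier, relabel the links uniformly at random and apply a measurable maximizer for $Z_K(P)$. By symmetry, $\mathbb E\,\mathrm{Tr}\,\mathbf Q_k^{(m)}\le P/(\rho K)=1/M$. No external randomness is needed. We can factor out of each $\mathbf H_{kk}$ the phase of its first entry, and sort the links by these phases. They are independent of the remaining channel data and do not affect the rates. Hence $V_K\ge\mathbb EZ_K(P)$, which gives the lower bound.

For the upper bound, take any feasible policy and a uniformly random subcarrier. Let $Y$ be the sum rate on it, and let $T=\sum_k\mathrm{Tr}\,\mathbf X_k$. Since $\mathbb ET\le P$, w.h.p. $T\le PL$ and $Y\le Z_K(PL)$. Theorem 1 applies because $PL=K^{\beta+o(1)}$. It remains to find a constant $c$ with
$$\mathbb E[Y\,\mathbf 1\{Y>cL\}]=o(1).\tag{12}$$

Theorem 1 for $K^4$ links gives a $c$ such that $\Pr\{Z_{K^4}(PK^3)\le cL\}\ge1/2$. That network contains $K^3$ independent networks of $K$ links, so $\Pr\{Z_K(PK^3)>cL\}\le K^{-3}$. Together with $\Pr\{T>PK^3\}\le K^{-3}$, this gives $\Pr\{Y>cL\}\le2K^{-3}$. Moreover,
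$$Y\le KN\Big[\ln(1+\theta T)+\ln\Big(1+\sum_k\|\mathbf H_{kk}\|_F^2\Big)\Big].$$
Concavity of $\ln^2(e+x)$ gives $\mathbb EY^2=O(K^2L^2)$. The Cauchy–Schwarz inequality now proves (12).

If $\beta\ge1/N$, put $i=\lceil1/\beta\rceil-1\le N-1$ and take $n=2N+i$ in (3). Since $(i+1)\beta\ge1$ and $N((N-1)\beta+1)\ge2N-1\ge N+i$, we have
$$D(\beta)\ge\big((N-1)\beta+1\big)\Big(1+\frac N{N+i}\Big)\ge(N-1)\beta+2.$$
Thus $F(\beta,\theta)=F(\beta,2)$ for every $\theta<2$.

Finally, (3) implies $D(\beta)\le(2N-1)\beta+1$. For $n>N$, this follows by averaging the two entries with weights $N/n$ and $1-N/n$, and for $n\le N$ it is immediate. If $1\le\theta<2$ and $N\beta<\delta(\theta)$, the two-tier scheme of Lemma 2 therefore exceeds both terms of (2). □

### 5.2 Optimal Schedules

**THEOREM 3.** *Let $\beta=1$, as is the case for fixed $M$ and $\rho$. Consider any feasible policies with value $(1-o(1))V_K$, and a uniformly random subcarrier. The following statements hold w.h.p.*

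*(a) If $N\ge2$ and $\theta<N+1$, exactly $2N$ links have rate $(1+o(1))\ln K$ each, and all other links together have rate $o(\ln K)$.*

*(b) If $\theta>N+1$, at least $\sqrt{\ln K}$ links are active.*

PROOF. In the preceding proof, $Y/L\le F(1,\theta)+o(1)$ w.h.p., while now $\mathbb EY/L\to F(1,\theta)$. By (12), $Y/L\to F(1,\theta)$ in probability. We apply Section 4 with total power $PL$.

In case (a), $N-1+\max\{\theta,2\}<2N$, so Lemmas 4 and 5 exclude $W\ge L^{1/4}$. In Lemma 6, $n\le2N-1$ gives a coefficient of at most $2N-1$. Likewise, $n\ge2N+1$ gives at most $N(2N+1)/(N+1)<2N$. Hence $n=2N$, and the second bound of that lemma forces $s=2N$.

By (7), each of these $2N$ links has rate at most $(1+o(1))L$, and the other links together have $o(L)$. The total is $(2N+o(1))L$, which proves (a).

In case (b), $F(1,\theta)>D(1)$, so Lemma 6 excludes $W<L^{1/4}$. Lemma 5 gives $R_{\rm hv}+R_{\rm lt}/\theta\le(N+o(1))L$, whereas $R_{\rm hv}+R_{\rm lt}\ge(N-1+\theta-o(1))L$. Subtraction yields $R_{\rm lt}\ge(\theta-o(1))L$. Each active link contributes at most $N\sqrt L$ to $R_{\rm lt}$, and $\theta>N$. □

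### 5.3 Examples

Take $N=2$ and fixed $M$. At an SNR of 10 dB and an INR of 15 dB, the optimum is $(4+o(1))\ln K$, and four links carry it on a typical subcarrier. At an SNR of 20 dB and an INR of 10 dB, it is $(11+o(1))\ln K$, and a crowd is necessary. The transition occurs at a difference of about 4.8 dB. These are leading-order statements, and we make no claim about their accuracy for small networks.

The value $2N$ does not require identical gains. Let $M$ be fixed, let all $\rho_{ik}$ lie in a fixed compact subset of $(0,\infty)$, and suppose that $\max_k\rho_{kk}\le(N+1)\min_{i\ne k}\rho_{ik}$. Rates increase with each SNR and decrease with each INR. Comparison with two homogeneous networks then gives the optimal value $(2N+o(1))\ln K$.

## 6. RELATED WORK

The MWSR formulation is from [7]. Dual methods for multi-carrier problems, and the complexity of these problems, are studied in [8, 14].

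The closest scaling law is that of Ebrahimi *et al.* [4]. For single antennas, $\theta=1$, and on-off transmission at a fixed power, they proved that the optimum is $(1+o(1))\ln K$. Our one-tier crowd uses their threshold scheme. Lemma 3 develops their idea of a union bound over active sets so that it covers continuous powers and covariance matrices.

Tajer and Wang [11] selected $n_0$ links from a population of size $\mathrm{SNR}^{\xi}$. Without transmit beamforming, they showed that $\xi\ge d(Nn_0-1)$ suffices for $d$ degrees of freedom when $2N-1\le d\le Nn_0$. For $N=1$, they showed that $\xi\ge d/(2n_0)$ is necessary. Chae *et al.* [3] reduced the sufficient population size by distributed beamforming, and opportunistic alignment has also been studied in cellular networks [12].

For homogeneous path loss and optimized covariance matrices, Lemma 1 and Theorem 1 close the gap between such sufficient and necessary conditions. With $\xi=1/\beta$, an integer $d\ge2N$, and fixed $n_0\ge d$, treating interference as noise attains $d$ degrees of freedom if and only if $\xi\ge d-2N+1$. The sufficient exponent in [11] is at least $d(d-1)$.

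Counting equations and variables for alignment is due to Yetis *et al.* [13]. The limit of $2N-1$ streams for exact alignment on generic channels was established in [2, 10]. Lemmas 1 and 6 are quantitative versions of that count which allow link selection and unequal precision. The overlap calculation in Lemma 1 follows the pattern used for small subgraphs of random graphs [1].

Our upper bound concerns MWSR and is not a bound on Shannon capacity. Coding jointly across fading states can give a sum rate linear in $K$ [6, 9].

## 7. CONCLUSION

For homogeneous Rayleigh networks with equal weights and fixed $N$, $M$, SNR, and INR, the optimal value of MWSR is $(\max\{2N,N-1+\theta\}+o(1))\ln K$. It is attained either by an aligned group or by a crowd that shares the subcarrier with one link of $N-1$ streams. The better of these two schemes remains optimal for every power exponent $\beta>0$ if $\theta\ge2$, and for every $\theta>0$ if $\beta\ge1/N$. When $\theta<2$ and $\beta<1/N$, a tiered crowd can beat both schemes, and we have not determined the exact constant in general.
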